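\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Evolutionary Algorithms Can Be Faster than Greedy:\\ Maximizing Monotone Submodular Functions over Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary algorithms (EAs) are known to match the approximation guarantees of greedy algorithms on many submodular problems. For choosing a sequence of length $k$ over $n$ items to maximize a prefix monotone submodular function of curvature $\sigma$, Qian, Liu, Feng and Tang proved that the GSEMO reaches the ratio $(1-e^{-\sigma})/\sigma$ in $O(k^3n)$ expected evaluations. The greedy algorithm needs $kn$. We give a simple EA that reaches exactly the same ratio, without knowing $\sigma$, in $O((1+\sigma)n\sqrt k+k^{3/2}\log k)$ expected evaluations. In particular, for $n\ge k\log k$ it reaches $1-1/e$ in $O(n\sqrt k)$ expected evaluations on each of the three classes for which Qian et al.\ proved that ratio. We also prove two lower bounds for every fixed $\sigma>0$. Improving the ratio by a constant takes exponentially many evaluations, and reaching it takes $\Omega(n\sqrt k)$ queries of marginal gains when $n\ge k$. Since our algorithm needs only such queries, its running time is optimal in that model for $n\ge k\log k$.
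\end{abstract}

\section{Introduction}

Evolutionary algorithms (EAs) search by mutating solutions and keeping the better offspring. They need no more than the ability to evaluate the objective, so it is natural to analyze them on whole classes of black-box functions. Submodular functions, which model diminishing returns, are the best studied such class.

For a monotone submodular function on the subsets of $n$ items and a size limit $k$, the greedy algorithm attains the ratio $1-1/e$ with $kn$ evaluations~\cite{nwf}, and this ratio is optimal~\cite{nw}. Friedrich and Neumann~\cite{fn} obtained it with the GSEMO, a multi-objective EA. Much later work has reduced the running time. Lazy evaluation~\cite{minoux} skips items whose previous gains were small. Threshold methods reach $1-1/e-\epsilon$ with about $n/\epsilon$ evaluations~\cite{bv,lfkk}, also over multisets~\cite{sy}. Random sampling reaches it in expectation with $O(n\log(1/\epsilon))$ evaluations~\cite{lazier}. EAs have been accelerated by changing the selection of parents~\cite{crawford,nwitt}.

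In scheduling and sequential measurement, a solution is a sequence. Its value depends on the order of the items, and items may be repeated. With $\cS$ the set of finite sequences, the problem is
\begin{equation}\label{eq:problem}
\max\nolimits_{s\in\cS} f(s)\quad\text{s.t.}\quad |s|\le k.
\end{equation}
The greedy algorithm attains $1-1/e$ for subsequence monotone submodular functions~\cite{alaei} and for prefix$+$suffix monotone and prefix submodular functions~\cite{sg}. Zhang et al.~\cite{zhang} showed that on the larger class of prefix monotone submodular functions it attains
\[
\phi(\sigma)=(1-e^{-\sigma})/\sigma,\qquad \phi(0)=1,
\]
where $\sigma$ is the curvature with respect to an optimal sequence. Bernardini et al.~\cite{bfp} introduced a generalized greedy algorithm, which uses $O(k^2n)$ evaluations. Qian, Liu, Feng and Tang~\cite{qian} proved that the GSEMO reaches $\phi(\sigma)$ within $2ek^2(k+1)n$ expected evaluations. They obtained $1-1/e$ in the same time for the two subclasses, and for weakly monotone and strongly submodular functions. They left open whether another EA can do better, and whether their ratios are tight.

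To our knowledge, the $kn$ evaluations of the greedy algorithm have remained the best bound for these guarantees over sequences. Neither of the standard accelerations improves on it. The greedy ratio for finite $k$ exceeds $\phi(\sigma)$ by only $O(1/k)$, and a threshold method with $\epsilon\approx1/k$ is as slow as greedy. Over sets, sampling can afford such a small $\epsilon$ (see, e.g., the discussion in~\cite{knapsack}). But its analysis needs $k$ distinct optimal items, whereas an optimal sequence may repeat a few items many times.

We introduce the lazy duplication EA (LDEA) and prove the following results.
\begin{itemize}
\item[(1)] For prefix monotone submodular functions, the LDEA reaches $\phi(\sigma)$ in
\[
O\big(\min\{(1+\sigma)n\sqrt k+k^{3/2}\log k,\ kn\}\big)
\]
expected evaluations (\textbf{Theorem~\ref{thm:main}}). The hypotheses and the ratio are those of~\cite[Theorem~1]{qian}. For bounded $\sigma$ and $n\ge k\log k$, the bound is smaller by a factor of order $k^{5/2}$, and beats the greedy algorithm by a factor of order $\sqrt k$.
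\item[(2)] On each of the other three classes, the LDEA reaches $1-1/e$ in $O(n\sqrt k+k^{3/2}\log k)$ expected evaluations (\textbf{Theorems~\ref{thm:sub} and~\ref{thm:weak}}). For weakly monotone and strongly submodular functions, we also improve the bound of the unmodified GSEMO to $4ek^2n$.
\item[(3)] For fixed $\sigma>0$, beating $\phi(\sigma)$ by a constant takes $n^{\Omega(k)}$ evaluations (\textbf{Theorem~\ref{thm:ratio}}). For $n\ge k$, reaching $\phi(\sigma)$ takes $\Omega(n\sqrt k)$ queries of marginal gains (\textbf{Theorem~\ref{thm:time}}). The bound in (1) also holds for such queries, so their optimal number is $\Theta(n\sqrt k)$ when $n\ge k\log k$.
\end{itemize}

The LDEA keeps a single parent, and can also be read as a randomized greedy algorithm with restarts. It borrows approximate lazy evaluation~\cite{minoux,bv} and sampling~\cite{lazier}. In~\cite{lazier}, lazy evaluation serves to find the best sampled item more quickly. Here the two are arranged so that their errors multiply. Lazy evaluation limits the relative loss from overlooking an item to about $1/\sqrt k$. Sampling, with a rate that grows each time an item is used, ensures that each item is overlooked in only about a $1/\sqrt k$ fraction of the steps. The total loss is of order $1/k$, which the slack in the greedy ratio can absorb.

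We do not treat the DAG monotone submodular functions also studied in~\cite{qian}, which need not be prefix submodular.\footnote{The ratio $1-e^{-1/2}$ stated for that class rests on~\cite[Lemma~3]{qian}, which fails as stated. Count the induced edges of a transitive tournament on $k\ge4$ vertices. Adding two items to the empty sequence gains at most $1$, whereas $\OPT/k=(k-1)/2$.}

Section~\ref{sec:prob} defines the problems and Section~\ref{sec:alg} the algorithms. Sections~\ref{sec:prefix} and~\ref{sec:weak} prove the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Maximizing Monotone Submodular Functions over Sequences}\label{sec:prob}

We use the setting of~\cite{qian}. Let $V$ be a set of $n$ items and $\cS$ the set of finite sequences over $V$, with repetitions allowed. We write $\oplus$ for concatenation and $v^j$ for $j$ copies of the item $v$. Every objective is a function $f:\cS\to\mathbb{R}_+$ with $f(\emptyset)=0$. The \emph{gain} of $v$ after $s$ is
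\[
m(v\mid s)=f(s\oplus v)-f(s).
\]
The optimal value of Eq.~\eqref{eq:problem} is $\OPT$. To exclude trivial cases, we assume $k\ge2$ and $\OPT>0$.

\subsection{Monotonicity}

\begin{definition}[Monotonicity]
The function $f$ is \emph{prefix}, \emph{suffix} or \emph{subsequence monotone} if $f(s)\le f(t)$ whenever $s$ is, respectively, a prefix, a suffix or a subsequence of $t$. It is \emph{weakly monotone} if any $s,t$ have a common supersequence $w$ with $|w|\le|s|+|t|$ and $f(w)\ge f(s)$.
\end{definition}

\subsection{Submodularity}

\begin{definition}[Submodularity]
The function $f$ is \emph{prefix} or \emph{subsequence submodular} if $m(v\mid s)\ge m(v\mid t)$ for all $v$ whenever $s$ is, respectively, a prefix or a subsequence of $t$. It is \emph{strongly submodular} if
\[
f(s\oplus v\oplus w)-f(s\oplus w)\ge f(t\oplus v\oplus w)-f(t\oplus w)
\]
for all $v\in V$ and $w\in\cS$ whenever $s$ is a subsequence of $t$.
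\end{definition}

\begin{definition}[Curvature]\label{def:curv}
Let $\sigma\ge0$. An instance has \emph{curvature at most $\sigma$} if some optimal sequence $o$ satisfies
\begin{equation}\label{eq:curv}
f(t\oplus o)-f(t)\ge\OPT-\sigma f(t)\qquad\text{for all $t$ with $|t|\le k-1$.}
\end{equation}
\end{definition}

The parameter used in~\cite{qian} is $\sigma_{o,k-1}=\max_{0<|t|\le k-1}\{1-(f(t\oplus o)-f(o))/f(t)\}$. Clearing the denominator gives Eq.~\eqref{eq:curv}, so our upper bounds apply with $\sigma=\sigma_{o,k-1}$ for every optimal $o$.

Since $\phi(\sigma)=\int_0^1e^{-\sigma x}\,dx$, the function $\phi$ is decreasing. Convexity of the integrand gives $e^{-\sigma/2}\le\phi(\sigma)\le(1+e^{-\sigma})/2=1-\sigma\phi(\sigma)/2$. Thus $\phi(\sigma)\le2/(2+\sigma)$, and
\begin{equation}\label{eq:phi}
\frac{\sigma}{2+\sigma}\le1-\phi(\sigma)\le\ln\frac1{\phi(\sigma)}\le\frac\sigma2.
\end{equation}

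\subsection{Problem Classes}

We consider Eq.~\eqref{eq:problem} for the four classes in~\cite[Theorems~1--4]{qian}:
\begin{itemize}
\item[(P1)] $f$ is prefix monotone and prefix submodular;
\item[(P2)] $f$ is prefix monotone, suffix monotone and prefix submodular;
\item[(P3)] $f$ is subsequence monotone and subsequence submodular;
\item[(P4)] $f$ is weakly monotone and strongly submodular.
\end{itemize}
Clearly (P3) is contained in (P2), and (P2) in (P1).

A \emph{value query}, or evaluation, returns $f(s)$. A \emph{marginal query} returns $m(v\mid s)$ for any item $v$ and any sequence $s$. Running time means the number of queries. Our bounds for the LDEA hold for either type.

\section{Evolutionary Algorithms}\label{sec:alg}

The GSEMO of~\cite{qian} maximizes $f(s)$ and minimizes $|s|$ over sequences of length less than $2k$. Its population starts as $\{\emptyset\}$. In each iteration, a uniformly chosen member undergoes a $\mathrm{Poisson}(1)$ number of operations. Each operation is, with equal probability, the deletion of a random item or the insertion of a uniform item at a uniform position. The offspring is kept unless it is strictly dominated, and it replaces the members that it weakly dominates. Hence the population has at most $2k$ members.

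\begin{remark}
The GSEMO cannot be asymptotically faster than the greedy algorithm. Let $f(s)$ count the occurrences of one fixed item. This function lies in all four classes. An iteration inserts the item $1/(2n)$ times in expectation, so by Wald's identity any constant ratio takes $\Omega(kn)$ expected iterations.
\end{remark}

The LDEA is given in Algorithm~\ref{alg}. It works in \emph{rounds}, each of which grows a parent $s$ to length $k$. In one \emph{generation}, it evaluates the offspring $s\oplus v$ for $v$ in a set $W$, and the best of them replaces the parent. The number $u_v$ stores the most recent gain observed for $v$ in the round.

The set $W$ is formed in two stages. Lines~7--9 refresh the largest stored gains until some offspring is known to have a gain within a factor $e^\delta$ of the best. Line~10 then tries further items at random. An item that occurs $c$ times in the parent is tried with probability
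\begin{equation}\label{eq:p}
p_c=\min\Big\{1,\frac{1+Hc}{\sqrt k}\Big\},\qquad H=\sum_{i=1}^k\frac1i .
\end{equation}
The term $Hc$ favors the duplication of items that have already been selected. The tolerance $\delta$ adapts to the best sequence $b$ of the earlier rounds, so neither $\sigma$ nor $\OPT$ has to be known.

\begin{algorithm}[t]
\caption{LDEA}\label{alg}
\textbf{Input}: the items $V$, an objective $f$ and a budget $k$\\
\textbf{Output}: a sequence of length at most $k$\\
\textbf{Process}:
\begin{algorithmic}[1]
\STATE Choose $v^*\in\arg\max_v f(v)$ and $y\in\arg\max_v m(v\mid v^{k-1})$, and let $g_0=f(v^*)$;
\STATE Let $b$ be the better of the sequences $v^*$ and $y^k$;
\LOOP
\STATE Let $\delta=\ln(kg_0/f(b))/(16\sqrt k)$, $s=v^*$, and $u_v=f(v)$ for all $v\in V$;
\FOR{$j=1,\dots,k-1$}
\STATE Let $W=\emptyset$;
\REPEAT
\STATE Choose $v\in V$ with the largest $u_v$, set $u_v=m(v\mid s)$, and add $v$ to $W$;
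\UNTIL{$\max_{v\in V}u_v\le e^\delta\max_{v\in W}u_v$}
\STATE For each $v\notin W$ independently, with probability $p_c$, where $c$ is the number of occurrences of $v$ in $s$: set $u_v=m(v\mid s)$ and add $v$ to $W$;
\STATE Append to $s$ an item $v\in W$ with the largest $u_v$;
\ENDFOR
\STATE If $f(s)>f(b)$, let $b=s$;
\ENDLOOP
\end{algorithmic}
When stopped, return the better of $b$ and $s$.
\end{algorithm}

Let $f$ be in (P1). Prefix submodularity gives $g_0\le f(b)\le\OPT\le kg_0$, and hence
\begin{equation}\label{eq:delta}
0\le\delta\le\frac{\ln k}{16\sqrt k}<\frac1{20}.
\end{equation}
It also implies that, within a round, $u_v$ never increases and $u_v\ge m(v\mid s)\ge0$. If the test in line~9 fails, every item with the largest $u_v$ lies outside $W$. Thus a generation queries each item at most once. Only feasible sequences are ever evaluated.

As in~\cite{qian}, we measure the time $T$ at which the desired ratio is first reached. For the LDEA, this is the number of queries made until $b$ or $s$ has the required value.

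\section{Theoretical Analysis on Maximizing Prefix Monotone Submodular Functions}\label{sec:prefix}

This section proves Theorem~\ref{thm:main}, our main upper bound. Fix an instance of (P1) with curvature at most $\sigma$, and let $o$ be as in Definition~\ref{def:curv}. Define
\[
B=\phi(\sigma)\OPT,\qquad \gamma=\frac{kg_0}{\OPT}\ge1,\qquad \rho=\ln\frac{kg_0}{B},\qquad \hat\rho=\ln\frac{kg_0}{f(b)}.
\]
Here $B$ is the target value, and $\hat\rho=16\sqrt k\,\delta$ is the algorithm's estimate of $\rho$ at the start of a round. Since $\rho=\ln\gamma+\ln(1/\phi(\sigma))$, Eq.~\eqref{eq:phi} gives
\begin{equation}\label{eq:rho}
\frac{\ln\gamma+\sigma}{2+\sigma}\le\rho\le\gamma-1+\frac\sigma2.
\end{equation}

We start from the inequality behind the analyses in~\cite{zhang,qian}, keeping the whole sum rather than its largest term.

\begin{lemma}\label{lem:sum}
If $|t|\le k-1$, then $\sum_{i=1}^{|o|}m(o_i\mid t)\ge\OPT-\sigma f(t)$.
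\end{lemma}
\begin{proof}
Prefix submodularity gives $f(t\oplus o)-f(t)=\sum_i m(o_i\mid t\oplus(o_1,\dots,o_{i-1}))\le\sum_i m(o_i\mid t)$. Now apply Eq.~\eqref{eq:curv}.
\end{proof}

Consider one round, conditioned on everything before it. Let $s^{(j)}$ be its parent of length $j$, with $s^{(0)}=\emptyset$, and let $g_j=f(s^{(j+1)})-f(s^{(j)})$. This agrees with the definition of $g_0$. The test in line~9 ensures that
\begin{equation}\label{eq:lazy}
m(v\mid s^{(j)})\le e^\delta g_j\qquad\text{for all $v\in V$ and $1\le j\le k-1$.}
\end{equation}
We say that $v$ is \emph{missed} in generation $j$ if $m(v\mid s^{(j)})>g_j$. Let $N_v$ be the number of generations of the round in which $v$ is missed. The next lemma bounds $N_v$, however often $v$ occurs in $o$.

\begin{lemma}\label{lem:miss}
For every $v\in V$, $\E[N_v]\le2\sqrt k$.
\end{lemma}
\begin{proof}
In each generation, reveal the random choice for $v$ in line~10 last. Just before this choice, call the generation \emph{$c$-critical} if $v$ occurs exactly $c$ times in the parent and its gain is strictly larger than that of every item now in $W$. In particular, $v\notin W$ at that moment. The item $v$ can be missed only in a generation that is $c$-critical for some $c$.

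In a $c$-critical generation, $v$ is tried with probability $p_c$, independently of what has been revealed. If it is tried, it is appended, and otherwise it is missed. Let $X_c$ count the $c$-critical generations. The item is appended in at most one of them, since afterwards it occurs more than $c$ times. Hence $p_c\E[X_c]\le1$. The expected number of misses in these generations is
\[
(1-p_c)\E[X_c]\le\frac{1-p_c}{p_c}\le\frac{\sqrt k}{1+Hc},
\]
where the last inequality also holds when $p_c=1$. Summing over $0\le c\le k-1$ gives $\E[N_v]\le\sqrt k\,(1+\sum_{c=1}^{k-1}1/(Hc))\le2\sqrt k$.
\end{proof}

Let $M=\frac1k\sum_{i=1}^{|o|}N_{o_i}$, so that $\E[M]\le2\sqrt k$. We next show that every round comes close to the target, and that it can fall short only if the product of $\delta$ and $M$ is large.

\begin{lemma}\label{lem:round}
If $f(s^{(k)})<B$, then
\[
\text{(a)}\quad f(s^{(k)})\ge e^{-\delta}B,\qquad\qquad\text{(b)}\quad (e^\delta-1)M>e^{-2\delta}\rho.
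\]
\end{lemma}
\begin{proof}
For $0\le j\le k$, let $R_j=(\OPT-\sigma f(s^{(j)}))/k$. Since $f(s^{(j)})<B$, we have $R_j\ge e^{-\sigma}R_0>0$, and the first inequality is strict if $\sigma>0$. For $j<k$, let $x_j=g_j/R_j$. Note that $x_0=\gamma$.

For $1\le j\le k-1$, let $ka_j$ be the number of indices $i$ such that $o_i$ is missed in generation $j$. Then $0\le a_j\le1$ and $\sum_ja_j=M$. An item that is not missed has gain at most $g_j$. By Lemma~\ref{lem:sum}, Eq.~\eqref{eq:lazy} and $|o|\le k$,
\[
R_j\le\frac1k\sum_{i=1}^{|o|} m(o_i\mid s^{(j)})\le g_j\big(1+a_j(e^\delta-1)\big).
\]
Thus $x_j\ge e^{-\delta}$ and $x_j\ge1-a_j(e^\delta-1)$. Including $x_0=\gamma\ge1$, we get
\begin{equation}\label{eq:xlow}
\min_{0\le j<k}x_j\ge e^{-\delta},\qquad \sum_{j=0}^{k-1}x_j\ge k+(\gamma-1)-(e^\delta-1)M.
\end{equation}

Suppose first that $\sigma>0$. We have $R_{j+1}=R_j(1-\sigma x_j/k)$, and $-\ln(1-x)\ge x+x^2/2$ for $0\le x<1$. Therefore
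\begin{equation}\label{eq:log}
\sigma>\ln\frac{R_0}{R_k}\ge\frac\sigma k\sum_{j=0}^{k-1}x_j+\frac{\sigma^2}{2k}e^{-2\delta}.
\end{equation}
In particular, $\ln(R_0/R_k)\ge\sigma e^{-\delta}$. As $\phi$ is decreasing,
\[
f(s^{(k)})=\frac{1-R_k/R_0}{\sigma}\,\OPT\ge e^{-\delta}\phi(\sigma e^{-\delta})\OPT\ge e^{-\delta}B,
\]
which is (a). Multiplying Eq.~\eqref{eq:log} by $k/\sigma$ gives
\begin{equation}\label{eq:xup}
\sum_{j=0}^{k-1}x_j<k-\frac\sigma2e^{-2\delta}.
\end{equation}
If $\sigma=0$, then $B=\OPT$ and $f(s^{(k)})=(B/k)\sum_jx_j$, so (a) and Eq.~\eqref{eq:xup} hold as well.

Finally, Eqs.~\eqref{eq:xlow}, \eqref{eq:xup} and~\eqref{eq:rho} yield
\[
(e^\delta-1)M>\gamma-1+\frac\sigma2e^{-2\delta}\ge e^{-2\delta}\rho.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:round}, a round is likely to succeed once $\hat\rho\le2\rho$. The number $\rho$ can be arbitrarily small, and the purpose of the sequence $y^k$ is to provide a first estimate within a polynomial factor of it.

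\begin{lemma}\label{lem:init}
At the start of the first round, $\hat\rho\le6k^{3/2}\rho$. At the start of the fourth and every later round, $\hat\rho\le2\rho$.
\end{lemma}
\begin{proof}
If $\rho>1/(6k)$, then $\hat\rho\le\ln k\le\sqrt k\le6k^{3/2}\rho$. Suppose that $\rho\le1/(6k)$. Eq.~\eqref{eq:rho} gives first $\sigma\le1$ and then $\ln\gamma+\sigma\le3\rho$. Apply Lemma~\ref{lem:sum} to $t=o_1^{k-1}$. Since $f(t)\le\OPT$ and every gain is at most $g_0$,
\[
m(o_1\mid t)\ge(1-\sigma)\OPT-(k-1)g_0=g_0\Big(1-k\Big(1-\frac1\gamma+\frac\sigma\gamma\Big)\Big)\ge g_0(1-3k\rho),
\]
where we used $1-1/\gamma\le\ln\gamma$. By prefix submodularity and the choice of $y$,
\[
f(y^k)\ge k\,m(y\mid y^{k-1})\ge kg_0(1-3k\rho).
\]
As $3k\rho\le1/2$, we get $\hat\rho\le-\ln(1-3k\rho)\le6k\rho$. This proves the first claim.

By Lemma~\ref{lem:round}(a), every round ends with $f(b)\ge e^{-\delta}B$. The next estimate is therefore at most $\rho+\delta=\rho+\hat\rho/(16\sqrt k)$. After three rounds it is at most
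\[
\Big(1+\frac1{16}+\frac1{16^2}\Big)\rho+\frac{6k^{3/2}\rho}{(16\sqrt k)^3}\le2\rho,
\]
and it never increases.
\end{proof}

It remains to bound the cost of a round. Until the target is reached, we have $\hat\rho>\rho$, so the tolerance is not too small.

\begin{lemma}\label{lem:cost}
Consider a round that starts with $f(b)<B$. The expected number of queries in those of its generations whose parent has value less than $B$ is at most
\[
C=\min\big\{n+k+(33+16\sigma)n\sqrt k+Hk^{3/2},\ kn\big\}.
\]
\end{lemma}
\begin{proof}
A generation makes at most $n$ queries, which gives the bound $kn$. By Eq.~\eqref{eq:p}, line~10 makes at most $(n+Hk)/\sqrt k$ expected queries per generation, and hence at most $n\sqrt k+Hk^{3/2}$ in the round.

Now consider line~8. At most $k$ of its executions end the repeat loop. Every other execution divides $u_v$ by more than $e^\delta$, because $u_v$ was the largest stored gain and the test in line~9 would otherwise succeed. Moreover, while $f(s)<B$, Lemma~\ref{lem:sum} shows that the value of $u_v$ before the execution is at least
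\[
\max_{v'\in V}m(v'\mid s)\ge\frac{\OPT-\sigma B}{k}=\frac{e^{-\sigma}g_0}{\gamma}.
\]
Each $u_v$ starts at no more than $g_0$ and never increases. Since $\hat\rho>\rho\ge0$, Eq.~\eqref{eq:rho} bounds the number of these executions for any one item by
\[
1+\frac{\ln\gamma+\sigma}{\delta}\le1+\frac{16\sqrt k\,(2+\sigma)\rho}{\hat\rho}\le1+16(2+\sigma)\sqrt k.
\]
Adding up the contributions proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
For a prefix monotone submodular function with curvature at most $\sigma$, the LDEA finds a sequence $s$ with $|s|\le k$ and $f(s)\ge\phi(\sigma)\OPT$ in
\[
\E[T]=O\big(\min\{(1+\sigma)n\sqrt k+k^{3/2}\log k,\ kn\}\big)
\]
value queries. The same bound holds for marginal queries, and the hidden constant is absolute.
\end{theorem}
\begin{proof}
Lines~1--2 use at most $3n$ value queries, or $2n+k$ marginal queries. Afterwards the value of the parent is always known, so each gain costs one query of either type.

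Call a round \emph{open} if it starts with $f(b)<B$. In an open round from the fourth on, Lemma~\ref{lem:init} gives $0<\hat\rho\le2\rho$. By Lemma~\ref{lem:round}(b), Markov's inequality and Eq.~\eqref{eq:delta}, the conditional probability that this round ends below $B$ is at most
\[
\frac{e^{2\delta}(e^\delta-1)\E[M]}{\rho}\le\frac{e^{3\delta}\,\delta\cdot2\sqrt k}{\rho}=\frac{e^{3\delta}\hat\rho}{8\rho}\le\frac12.
\]
Hence round $i\ge4$ is open with probability at most $2^{4-i}$, and the expected number of open rounds is at most $5$. Whether a round is open is determined before it starts. Lemma~\ref{lem:cost} therefore gives $\E[T]\le3n+k+5C$.
\end{proof}

Suffix monotonicity gives $f(t\oplus o)\ge\OPT$, which is Eq.~\eqref{eq:curv} with $\sigma=1$. Theorem~\ref{thm:main} thus improves the running times of~\cite[Theorems~2 and~3]{qian} as well.

\begin{theorem}\label{thm:sub}
For the classes (P2) and (P3), the LDEA finds a sequence $s$ with $|s|\le k$ and $f(s)\ge(1-1/e)\OPT$ in $\E[T]=O(\min\{n\sqrt k+k^{3/2}\log k,\ kn\})$ queries.
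\end{theorem}

\section{Theoretical Analysis on Maximizing Weakly Monotone and Strongly Submodular Functions}\label{sec:weak}

Theorem~\ref{thm:weak} below extends the bound to (P4), although the LDEA only appends items. It also saves a factor $(k+1)/2$ in the analysis of the GSEMO. Both parts rest on the fact that a harmful insertion could be repeated until the value became negative.

\begin{lemma}\label{lem:collapse}
A strongly submodular function $f:\cS\to\mathbb{R}_+$ is subsequence monotone. Moreover, for every sequence $s$ and every decomposition $s=t\oplus w$, some item $v$ satisfies
\[
f(t\oplus v\oplus w)-f(s)\ge(\OPT-f(s))/k.
\]
\end{lemma}
\begin{proof}
Fix $s=t\oplus w$, and let $D(v)=f(t\oplus v\oplus w)-f(s)$. Insert items $v_1,\dots,v_l$ one after another, each immediately before $w$. By strong submodularity, the $i$-th insertion gains at most $D(v_i)$. Hence
\begin{equation}\label{eq:insert}
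f(t\oplus(v_1,\dots,v_l)\oplus w)\le f(s)+\sum_{i=1}^lD(v_i).
\end{equation}
Taking all $v_i=v$ gives $0\le f(s)+lD(v)$ for every $l$, so $D(v)\ge0$. Thus no insertion decreases $f$, which is subsequence monotonicity.

Now let $(v_1,\dots,v_l)$ be an optimal sequence. The left side of Eq.~\eqref{eq:insert} is then at least $\OPT$. As $l\le k$ and $D\ge0$, the largest $D(v_i)$ is at least $(\OPT-f(s))/k$.
\end{proof}

So, with the definitions of~\cite{qian}, (P4) is contained in (P3), and even the plain greedy algorithm attains $1-1/e$ on it. The separation from the greedy algorithm quoted there from~\cite{bfp} cannot hold for the class as so defined. The lemma uses repetitions, and says nothing about models in which the inequalities are imposed only on a restricted family of sequences.

\begin{theorem}\label{thm:weak}
For the class (P4), a sequence $s$ with $|s|\le k$ and $f(s)\ge(1-1/e)\OPT$ is found by the LDEA in $\E[T]=O(\min\{n\sqrt k+k^{3/2}\log k,\ kn\})$ queries, and by the GSEMO in $\E[T]\le4ek^2n$ iterations.
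\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:collapse} and Theorem~\ref{thm:sub}. For the second, we use the progress measure of~\cite{fn,qian}. Let $J$ be the largest $j\le k$ for which the population contains a sequence $s$ with $|s|\le j$ and $f(s)\ge(1-(1-1/k)^j)\OPT$. A member is removed only in favor of one that weakly dominates it, so $J$ never decreases. It suffices to reach $J=k$.

Suppose that $J<k$. A sequence witnessing $J$ is selected with probability at least $1/(2k)$, and the mutation is a single insertion with probability $1/(2e)$. Whichever position is chosen, the item given by Lemma~\ref{lem:collapse} for that position is chosen with probability $1/n$. The offspring, or a member dominating it, then witnesses $J+1$. Hence each of the at most $k$ increases takes at most $4ekn$ expected iterations.
\end{proof}

\section{Theoretical Analysis on Lower Bounds}\label{sec:lower}

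We now show that the ratio in Theorem~\ref{thm:main} is optimal, and that the number of marginal queries is optimal too. In this section $\sigma>0$ is fixed, $k$ is sufficiently large, and hidden constants may depend on $\sigma$. Algorithms may be randomized and adaptive, may know $\sigma$, and may query infeasible sequences.

Both proofs hide a \emph{key} $\pi\in V^L$, after which gains stop decreasing. Let $\mu(v\mid s)\ge0$ be a rule for the gains that does not increase when an item is appended to $s$. Let $\bar s$ be the shortest prefix of $s$ that ends with $\pi$, or $s$ itself if $\pi$ does not occur in $s$ as a contiguous block. Define $f$ by $f(\emptyset)=0$ and
\begin{equation}\label{eq:key}
m(v\mid s)=\begin{cases}\mu(v\mid\bar s),&|s|<2k,\\0,&|s|\ge2k.\end{cases}
\end{equation}
If $s$ is a prefix of $t$, then $\bar s$ is a prefix of $\bar t$. Hence $f$ is in (P1).

The \emph{keyless} function is defined in the same way, with $s$ in place of $\bar s$. Let $\pi$ be uniform and independent of $\mu$, and run an algorithm with at most $Q$ queries on the keyless function. By a union bound, $\pi$ occurs in the output or within the first $2k$ items of some query with probability at most
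\begin{equation}\label{eq:hide}
2k(Q+1)/n^L.
\end{equation}
Outside this event, the algorithm behaves identically on $f$, and its output has the same value under both functions.

\subsection{Approximation Guarantee}

Vondr\'ak~\cite{vondrak} proved that $\phi$ is optimal for set functions under a related notion of curvature, which lies in $[0,1]$. Over sequences there is a short proof for every $\sigma>0$.

\begin{theorem}\label{thm:ratio}
Fix $\sigma,\eta>0$, and let $n\ge2$. Suppose that an algorithm attains the ratio $\phi(\sigma)+\eta$ with probability at least $1/2$ on every instance of (P1) with curvature at most $\sigma$. Then it needs $n^{\Omega(k)}$ queries, of either type.
\end{theorem}
\begin{proof}
Choose $\alpha\in(0,1)$ with $e^{\sigma\alpha}\phi(\sigma)<\phi(\sigma)+\eta$. Let $L=\lceil\alpha k\rceil$, $r_j=(1-\sigma/k)^j$ and $\mu(v\mid s)=r_{|s|}/k$. Since $|\bar s|\ge\min\{|s|,L\}$, any sequence $o$ of length $k$ that starts with $\pi$ is optimal, and
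\[
\OPT=\frac1k\sum_{i=0}^{k-1}r_{\min\{i,L\}}\in[r_L,1].
\]
Let $|t|\le k-1$ and $j=|\bar t|$. Then $\sigma f(t)\ge\sigma f(\bar t)=1-r_j$. In $t\oplus o$, the item $o_{i+1}$ gains at least $r_{j+\min\{i,L\}}/k$. Hence
\[
f(t\oplus o)-f(t)\ge r_j\OPT\ge\OPT-(1-r_j)\ge\OPT-\sigma f(t),
\]
so the curvature is at most $\sigma$.

A feasible sequence without the key has ratio at most $(1-r_k)/(\sigma r_L)$. This tends to $e^{\sigma\alpha}\phi(\sigma)$ as $k\to\infty$, and so is less than $\phi(\sigma)+\eta$ for large $k$. By Eq.~\eqref{eq:hide}, the algorithm needs $Q+1\ge n^L/(4k)$.
\end{proof}

\subsection{Running Time}

For Theorem~\ref{thm:time}, we lower the gains of ordinary items just enough that they miss the target. The shortfall can be recovered in $\Theta(\sqrt k)$ small parts, and each part requires a separate search among the $n$ items. Put
\[
h=\Big\lceil\sqrt{32k(1+4e^\sigma/\sigma)}\Big\rceil,\qquad d=\Big\lfloor\frac k{4h}\Big\rfloor,\qquad \ell=\Big\lceil\frac hd\Big\rceil,
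\]
so that $h,d=\Theta(\sqrt k)$ and $\ell=O(1)$.

\emph{Step $j$} is the one that appends an item to a sequence of length $j$. Divide the steps $k-2hd,\dots,k-1$ into $d$ consecutive \emph{phases} of $2h$ steps. No step $j<k/2$ belongs to a phase. Along each phase, let $\Lambda_j$ take the values $0,1,\dots,h-1,h,h-1,\dots,1$, and let $\Lambda_j=0$ outside the phases. Define
\[
\epsilon_j=\frac{\sigma\Lambda_j}{32kd},\qquad r_0=1,\qquad r_{j+1}=r_j\Big(1-\frac{\sigma(1-\epsilon_j)}k\Big).
\]
Then $\epsilon_*:=\max_j\epsilon_j=\sigma h/(32kd)=O(1/k)$, and
\begin{equation}\label{eq:eps}
\sum_{j<k}\epsilon_j=\frac{\sigma h^2}{32k}\ge\sigma+4e^\sigma,\qquad\quad \sum_{i<j}\frac{r_i(1-\epsilon_i)}k=\frac{1-r_j}\sigma.
\end{equation}

Each phase $i$ has a hidden pair $A_i\subseteq V$ of two distinct items. Pairs of different phases may overlap. Suppose that step $j=|s|$ lies in phase $i$. Start with both items of $A_i$ \emph{active} and with $\chi=1$, and read in order the items that $s$ has in this phase. The first active item that is read becomes inactive. From then on, each time the remaining active item is read, replace $\chi$ by $\max\{0,\chi-1/\ell\}$. Using the final state, set
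\[
z(v\mid s)=\begin{cases}4d\chi\epsilon_j,&v\text{ is active},\\-\chi\epsilon_j,&\text{otherwise}.\end{cases}
\]
Set $z(v\mid s)=0$ if step $|s|$ is in no phase. Finally, let
\[
\mu(v\mid s)=\frac{r_{|s|}}k\big(1+z(v\mid s)\big),
\]
and define $f$ by Eq.~\eqref{eq:key} with a key of length $L=3$.

\begin{lemma}\label{lem:valid}
For every choice of the pairs and the key, $f$ is in (P1), its curvature is at most $\sigma$, and $\OPT\ge1-3\sigma/k$.
\end{lemma}
\begin{proof}
We first check that $\mu$ does not increase. Let $s'$ extend $s$ by one item, and let $j=|s|$. We claim that
\begin{equation}\label{eq:lip}
z(v\mid s')\le z(v\mid s)+\frac\sigma{8k}.
\end{equation}
If steps $j$ and $j+1$ do not share a phase, then $z(v\mid s')=0$ and $z(v\mid s)\ge-\sigma/(32kd)$, so the claim holds. Otherwise, $|\epsilon_{j+1}-\epsilon_j|\le\sigma/(32kd)$, no item becomes active, and $\chi$ decreases by an amount in $[0,1/\ell]$. For an item that stays active, $z$ increases by at most $4d\cdot\sigma/(32kd)=\sigma/(8k)$. For one that stays inactive, it increases by at most $\sigma/(32kd)+\epsilon_*/\ell\le\sigma/(16k)$. For one that becomes inactive, it does not increase. This proves Eq.~\eqref{eq:lip}.

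For large $k$ we have $\epsilon_*\le1/2$. Thus $1+z\ge1/2$ and $0<r_{j+1}\le r_j(1-\sigma/(2k))$, and
\[
0\le\mu(v\mid s')\le\frac{r_j}k\Big(1-\frac\sigma{2k}\Big)\Big(1+z(v\mid s)+\frac\sigma{8k}\Big)\le\mu(v\mid s).
\]
Hence $f$ is in (P1).

Next we construct an optimal sequence. Let $K=k-3$. Let $w$ be a sequence of length $K$ that contains at least $\lfloor K/(2d)\rfloor\ge K/(4d)$ copies of every item of $\bigcup_iA_i$. Within a phase some item is always active. Therefore, when step $j=|s|$ lies in a phase,
\begin{equation}\label{eq:avg}
\sum_{i=1}^Kz(w_i\mid s)\ge\frac K{4d}\cdot4d\chi\epsilon_j-K\chi\epsilon_j=0,
\end{equation}
and the sum is zero otherwise. Let $o=\pi\oplus w$. For any $s$, the sequence $\bar s$ begins with the first $\min\{|s|,3\}$ items of $s$, so $m(v\mid s)\le r_{\min\{|s|,3\}}/k$. Equality holds along $o$. Thus $o$ is optimal, and
\[
1-\frac{3\sigma}k\le\OPT=\frac{r_0+r_1+r_2+Kr_3}k\le1-\frac\sigma{2k}.
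\]

It remains to verify Eq.~\eqref{eq:curv}. Let $|t|\le k-1$ and $j=|\bar t|$. Since $z(v\mid s)\ge-\epsilon_{|s|}$, Eq.~\eqref{eq:eps} gives $\sigma f(t)\ge\sigma f(\bar t)\ge1-r_j$. Put $\epsilon'=0$ if $j+2<k/2$, and $\epsilon'=\epsilon_*$ otherwise. In $t\oplus o$, the item $\pi_{i+1}$ gains at least $(1-\epsilon')r_{j+i}/k$ for $i=0,1,2$. All items of $w$ receive their gains from $\mu(\cdot\mid\overline{t\oplus\pi})$, and $|\overline{t\oplus\pi}|\le j+3$. By Eq.~\eqref{eq:avg}, they gain at least $Kr_{j+3}/k$ in total. As $r_{j+i}\ge r_jr_i$ for $i\le3$, we obtain $f(t\oplus o)-f(t)\ge r_j\OPT-3\epsilon'/k$. Consequently,
\[
f(t\oplus o)-f(t)-\big(\OPT-\sigma f(t)\big)\ge(1-r_j)(1-\OPT)-\frac{3\epsilon'}k.
\]
If $\epsilon'=0$, the right side is non-negative. Otherwise $j\ge k/2-2$ and $1-r_j=\Omega(1)$, so the right side is $\Omega(1/k)-O(1/k^2)$, which is positive for large $k$.
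\end{proof}

A sequence \emph{touches} phase $i$ if one of its items in that phase belongs to $A_i$.

\begin{lemma}\label{lem:touch}
There is a constant $c_1>0$ such that every sequence $s$ that does not contain the key and satisfies $|s|\le k$ and $f(s)\ge\phi(\sigma)\OPT$ touches at least $c_1\sqrt k$ phases.
\end{lemma}
\begin{proof}
Compare the gain of $s$ at step $j$ with the baseline $r_j(1-\epsilon_j)/k$. They are equal outside the touched phases. Within a phase, $z$ is positive for at most $\ell+1$ of the appended items. Hence the total excess over the baseline in one phase is at most
\[
\frac{2h\epsilon_*+(\ell+1)\cdot4d\epsilon_*}k=O(k^{-3/2}).
\]
Using Eq.~\eqref{eq:eps} and $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$, we have
\[
r_k\ge\exp\Big(-\sigma+\frac\sigma k\sum_{j<k}\epsilon_j-\frac{\sigma^2}k\Big)\ge\exp\Big(-\sigma+\frac{4\sigma e^\sigma}k\Big)\ge e^{-\sigma}+\frac{4\sigma}k.
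\]
The baseline therefore sums to at most $(1-r_k)/\sigma\le\phi(\sigma)-4/k$. On the other hand, Lemma~\ref{lem:valid} and $\sigma\phi(\sigma)\le1$ give $\phi(\sigma)\OPT\ge\phi(\sigma)-3/k$. The touched phases must supply the difference of $1/k$, so there are $\Omega(\sqrt k)$ of them.
\end{proof}

\begin{theorem}\label{thm:time}
Fix $\sigma>0$, and let $n\ge k$. Suppose that an algorithm uses only marginal queries and attains the ratio $\phi(\sigma)$ with probability at least $1/2$ on every instance of (P1) with curvature at most $\sigma$. Then it needs $\Omega(n\sqrt k)$ queries.
\end{theorem}
\begin{proof}
Choose the key and the pairs independently and uniformly. By averaging, it suffices to show that a deterministic algorithm with at most $cn\sqrt k$ queries succeeds with probability less than $1/2$, for a small constant $c>0$. Let the algorithm finish by querying the gains along its output. For large $k$, it then makes at most $Q=2cn\sqrt k$ queries. The probability in Eq.~\eqref{eq:hide} is $O(k^{3/2}/n^2)=o(1)$, so we may analyze the run on the keyless function.

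A query $m(v\mid s)$ \emph{belongs to} phase $i$ if step $|s|$ does. It \emph{hits} that phase if, in addition, $v\in A_i$ or both items of $A_i$ occur among the items that $s$ has in the phase. If it does not hit, then $v$ is inactive and $\chi=1$, so the answer is the baseline $r_{|s|}(1-\epsilon_{|s|})/k$. If it hits, the answer is determined by the query and $A_i$. The answers to queries that belong to no phase do not depend on the pairs. Among all possible pairs $A_i$, the fraction for which a given query hits is at most
\[
\frac2n+\binom{2h}2\Big/\binom n2\le\frac2n+\frac{4h^2}{n^2}\le\frac{c_2}n
\]
for a constant $c_2$, because $h^2=O(k)$ and $k\le n$.

After each query, record whether it hit and, if it did, the pair of its phase. This record determines all answers, and hence the next query. Given the record, the pair of a phase that has not been hit is uniform among the pairs that no earlier query would have hit. If that phase has received at most $n/(2c_2)$ queries, at least half of all pairs remain. The next query then hits it with probability at most $2c_2/n$. Furthermore, at most $2c_2Q/n$ phases ever receive more than $n/(2c_2)$ queries. Thus the expected number of phases that are hit is at most
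\[
\frac{4c_2Q}{n}=8cc_2\sqrt k.
\]
Every phase touched by the output is hit by one of the final queries. By Lemma~\ref{lem:touch} and Markov's inequality, the algorithm succeeds with probability at most $8cc_2/c_1+o(1)$. This is less than $1/2$ for $c=c_1/(32c_2)$ and large $k$.
\end{proof}

Stopping an algorithm after twice its expected time shows that the same lower bound applies to $\E[T]$. Theorems~\ref{thm:main} and~\ref{thm:time} therefore match for every fixed $\sigma>0$ and $n\ge k\log k$.

\section{Conclusion}\label{sec:concl}

For prefix monotone submodular functions of bounded curvature and $n\ge k\log k$, the guarantee that Qian et al.\ proved for the GSEMO with $O(k^3n)$ evaluations can be reached with $O(n\sqrt k)$, which is below the cost of the greedy algorithm. The ratio is optimal, and so is the number of marginal queries. The saving comes from controlling separately how much an overlooked item can cost and how often it can be overlooked.

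Two questions remain open. First, Theorem~\ref{thm:time} concerns marginal queries. A value query sums many gains and may test several items at once, and we do not know whether $o(n\sqrt k)$ value queries suffice. Second, our hard instances are only shown to lie in the general class (P1), so the subclasses (P2)--(P4) may admit still faster algorithms.

\end{document}
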